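# Masking: sharp limits for extrapolation in heavy-tailed additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `progression` principle of Buriticá and Engelke extrapolates a regression function beyond the range of a univariate predictor, and they propose to extend it to additive models by backfitting. We determine when such an extension can succeed. We consider heavy-tailed predictors whose extremal dependence is described by conditional slopes $a_{jk}$. The components are positive and smoothly varying of order $s$, and the $j$th term has shape parameter $\gamma_j>0$. Extrapolation with vanishing relative error is possible throughout this class if and only if $a_{jk}(s+\gamma_k)<s+\gamma_j$ for all $j\ne k$. Under this condition, finitely many backfitting sweeps suffice. Otherwise one component masks another, and no estimator is accurate up to a constant factor, even without noise. For two predictors, $s\ge1$ and a conditional large deviation assumption, we find the exact exponent of the level at which estimation breaks down. A related exponent gives the extrapolation limit for Hall-type components, over a range of second-order parameters.

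## 1. Introduction

Regression extrapolation asks for the conditional median $m(\mathbf x)$ of a response $Y$ at predictor values more extreme than any in the training sample. For a univariate predictor, Buriticá and Engelke (2024) derive an approximation of $m$ from extreme value theory, called `progression`. Its relative error vanishes on a range that extends beyond a high threshold. Their result covers regularly varying regression functions of a heavy-tailed predictor with sufficiently light additive noise.

For several predictors they turn to the additive model
$$
Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\sum_{j=1}^p f_j(x_j),\tag{1}
$$
and apply `progression` inside the backfitting algorithm. Their Section 5.3 offers an intuition for why this should work. The heaviest term $f_k(X_k)$ dominates the tail of $Y$ and can be extrapolated first. It is then subtracted, which exposes the second heaviest term, and the process continues. No theorem is stated, and the dependence between the predictors does not enter the argument.

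The difficulty lies in the subtraction. An error that is small relative to a heavy term can still be much larger than a light term. If the two predictors tend to be large together, this error affects exactly those observations from which the light term has to be learned. We call this effect *masking*, and we show that it limits every method.

Suppose that $f_j(X_j)$ has shape parameter $\gamma_j>0$ and that the first $s$ derivatives of each component behave like those of a power function. Let $a_{jk}\in[0,1]$ be the slope of $X_k$ on $X_j$ in the upper tail, on the exponential scale. Under the assumptions of Sections 2 and 3.1, our main result is that extrapolation is possible for all such functions if and only if
$$
a_{jk}<\frac{s+\gamma_j}{s+\gamma_k}\qquad\text{for all } j\ne k.\tag{2}
$$
If (2) holds, a backfitted version of `progression` is consistent up to return periods of any constant multiple of the sample size $n$. If it fails, some component cannot be estimated up to a constant factor at the edge of the sample. The same component could be extrapolated if the others were known. Condition (2) can fail for a non-degenerate Gaussian copula, so asymptotic independence of the predictors is not enough.

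For two predictors and $s\ge1$, under a conditional large deviation assumption, we also quantify the loss. The first component can be estimated at return period $n^t$ for $t<\theta$ but not for $t>\theta$, where $\theta\le1$ is explicit. When $\theta<1$, estimation thus breaks down inside the range of the data. If the first component is of Hall type, with a second-order parameter $\rho<0$ in a specified range, extrapolation becomes possible again. It reaches $\exp(n^\kappa)$ for $\kappa$ below an explicit exponent $\kappa^*\le|\rho|$, and fails above it.

Section 2 contains the conditions on the predictors, Section 3 the results, and Section 4 their form in two standard models. The proofs follow in Appendices A–E.

### 1.1. Related work

The guarantees of Buriticá and Engelke (2024) concern one predictor and a population approximation; see Engelke et al. (2026) for a review. Other principles for extrapolation rely on pre-additive noise (Shen and Meinshausen, 2025) or on derivative bounds (Pfister and Bühlmann, 2024). For multivariate heavy-tailed predictors, Clémençon et al. (2023) and Leroux et al. (2026) learn prediction functions of the angle of an extreme input. They do not aim to separate terms of different orders of magnitude.

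Dong and Ma (2023) show that additive models generalize under shifts that change the dependence of the predictors but preserve their margins. For pairwise Gaussian predictors, any non-degenerate correlation matrix suffices for their population $L_2$ bound. At the edge of a finite sample, we find a critical correlation strictly below one.

In the bulk of the data, an additive component can typically be estimated as well as if the others were known (Mammen et al., 1999; Horowitz et al., 2006). Related results treat components of different smoothness (van de Geer and Muro, 2014) and unknown dependent designs (Ferrere et al., 2026). Degenerate and nearly degenerate designs are known obstacles (Buja et al., 1989; Jiang et al., 2010). Masking occurs under a fixed design with a positive density. We are not aware of an earlier threshold or lower bound of this kind.

Several of our tools have precedents. The slopes $a_{jk}$ come from Heffernan and Tawn (2004), and our large deviation condition is in the spirit of Nolde and Wadsworth (2022). Removing a nuisance function by differencing is classical (Yatchew, 1997). In variance estimation, Shen et al. (2020) exploit unusually close design points, and prove lower bounds by hiding a perturbation in a random mean function. Changing the index of a power law above a high threshold, as in our second-order lower bound, follows an idea of Hall and Welsh (1984).

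## 2. Preliminaries: tails of the predictors

### 2.1. Marginal and dependence conditions

We consider upper tails only.

**Assumption 1.** Each $X_j$ takes values in $[1,\infty)$, where it has a continuous, positive density. This density is regularly varying with index $-1-1/\xi_j$ for some $\xi_j>0$.

Let $U_j(y)$ denote the $(1-1/y)$-quantile of $X_j$, and put $Z_j=\xi_j^{-1}\log X_j$. The density $q_j$ of $Z_j$ satisfies
$$
q_j(z+y)/q_j(z)\to e^{-y},\qquad z\to\infty,\tag{3}
$$
locally uniformly in $y$. For Pareto margins, $Z_j$ is standard exponential.

**Assumption 2.** For all $j\neq k$ there is $a_{jk}\in[0,1]$ with the following property. For every $\delta>0$ there is $c>0$ such that, for all large $t$,
$$
\sup_{0\le z\le 2t}\mathbb P\big(|Z_k-a_{jk}z|>\delta t\mid Z_j=z\big)\le e^{-ct}.\tag{4}
$$

A positive $a_{jk}$ is the slope that the `progression` principle assigns to the regression of $X_k$ on $X_j$. Independent predictors have $a_{jk}=0$.

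The next condition is needed only in Section 3.3. It describes how rarely $X_2$ is atypically small when $X_1$ is large.

**Assumption 3.** We have $p=2$, and there is a continuous function $I:[0,\infty)\to[0,\infty)$ such that
$$
-z^{-1}\log\mathbb P(Z_2\le uz\mid Z_1=z)\to I(u),\qquad z\to\infty,\quad u>0.\tag{5}
$$

The function $I$ is non-increasing. By Assumption 2 and continuity, $I(u)=0$ if and only if $u\ge a_{12}$.

### 2.2. Distributions satisfying the conditions

**Example 1 (Gaussian copula).** Let $\mathbf X$ have Pareto margins and a Gaussian copula with correlations $r_{jk}\in[0,1)$. Then $Z_j=-\log\{1-\Phi(N_j)\}$ for a Gaussian vector $(N_j)$, and $\sqrt{2Z_j}-(N_j)_+$ is bounded. Write $N_k=r_{jk}N_j+(1-r_{jk}^2)^{1/2}N$, with $N$ standard normal and independent of $N_j$. Normal tail bounds for $N$ give Assumption 2 and, for $p=2$, Assumption 3, with
$$
a_{jk}=r_{jk}^2,\qquad I(u)=\frac{(r_{12}-\sqrt u)_+^2}{1-r_{12}^2}.
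$$

**Example 2 (Student distribution).** Let $X_j=1+|T_j|$, where $(T_1,T_2)$ has a spherical $t$-distribution with $\nu$ degrees of freedom. Then $\xi_j=1/\nu$. Up to bounded factors, the conditional density of $Z_2$ at $z'$ given $Z_1=z$ is $e^{-(z-z')/\nu}$ for $0\le z'\le z$, and $e^{-(1+1/\nu)(z'-z)}$ for $z'\ge z$. Hence all three assumptions hold, with
$$
a_{12}=a_{21}=1,\qquad I(u)=(1-u)_+/\nu .
$$

## 3. Extrapolation in additive models

### 3.1. Modeling assumption

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ from model (1). The noise is independent of $\mathbf X$, has median zero, and has a finite absolute moment of some positive order. The case $\varepsilon=0$ is allowed.

We identify $f_j$ with the function $\phi_j(z)=f_j(e^{\xi_jz})$.

**Definition 1.** For an integer $s\ge0$ and $\gamma>0$, let $\mathcal F_s(\gamma)$ be the set of positive functions $\phi\in C^s[0,\infty)$ such that, as $z\to\infty$,
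$$
\phi(z+y)/\phi(z)\to e^{\gamma y}\quad(y\in\mathbb R),\qquad \phi^{(l)}(z)/\phi(z)\to\gamma^l\quad(1\le l\le s).
$$

If $\phi_j\in\mathcal F_s(\gamma_j)$, then $f_j$ is regularly varying with index $\alpha_j=\gamma_j/\xi_j$, and we call it smoothly varying of order $s$. The term $f_j(X_j)$ then has shape parameter $\gamma_j$. The case $s=0$ corresponds to the regression functions in Proposition 1 of Buriticá and Engelke (2024). We write $\mathcal F=\prod_j\mathcal F_s(\gamma_j)$.

Definition 1 imposes no rate of convergence, so a worst-case bound for each separate $n$ would say little. Our lower bounds have the following stronger form.

**Definition 2.** The component $f_j$ is *masked* at $(x_n)$ in a class $\mathcal C$ if there is a distribution $\Pi$ on $\mathcal C$, not depending on $n$, such that
$$
\int\mathbb P_{\mathbf f}\Big\{K^{-1}\le \frac{\widehat f_n}{f_j(x_n)}\le K\Big\}\,\Pi(\mathrm d\mathbf f)\to0\tag{6}
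$$
for every $K>1$ and every sequence of estimators $\widehat f_n$. The estimators may depend on $\Pi$ and on the distributions of $\mathbf X$ and $\varepsilon$.

By Fatou's lemma, the probability in (6) then has lower limit zero for $\Pi$-almost every fixed $\mathbf f=(f_1,\dots,f_p)$. If $x_n\to\infty$, the same conclusion holds for estimating $m$ at the point with $j$th coordinate $x_n$ and all other coordinates equal to one.

### 3.2. Extrapolation threshold

We first define an estimator. Fix a number of sweeps $D\ge0$ and split the sample into folds $J_1,\dots,J_{D+1}$ of size $\lfloor n/(D+1)\rfloor$. For $x\ge1$, take the $\max(s,1)$ nearest neighbors of $\log x$ among $\{\log X_{ij}:i\in J_d\}$. Let $w_{ij}(x)$ be their Lagrange interpolation weights at $\log x$, and set the other weights to zero. Starting from $\widehat f_j^{(0)}=0$, backfit by
$$
\widehat f_j^{(d)}(x)=\sum_{i\in J_d}w_{ij}(x)\Big\{Y_i-\sum_{k\ne j}\widehat f_k^{(d-1)}(X_{ik})\Big\},\qquad d=1,\dots,D.\tag{7}
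$$

On the last fold, form the residuals $R_{ij}=Y_i-\sum_{k\ne j}\widehat f_k^{(D)}(X_{ik})$. Let $i^*$ index the largest $X_{ij}$ in this fold, and let $i(x)$ index the $\log X_{ij}$ closest to $\lfloor\log x\rfloor$. Define
$$
\widehat\alpha_j=\frac{\log\max(1,R_{i^*j})}{\log X_{i^*j}},\qquad
\widehat f_j(x)=R_{i(x)j}\Big(\frac{x}{X_{i(x)j}}\Big)^{\widehat\alpha_j},\qquad
\widehat m(\mathbf x)=\sum_j\widehat f_j(x_j).\tag{8}
$$
The power law in (8) is the form that `progression` takes for heavy tails and unit slope, here anchored at an observation. The only inputs of the estimator are $s$ and $D$.

The decisive quantity is
$$
\lambda=\max_{j\ne k}\ a_{jk}\,\frac{s+\gamma_k}{s+\gamma_j},\tag{9}
$$
with $\lambda=0$ if $p=1$. Condition (2) says that $\lambda<1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $s\ge0$.*

*(i) Let $\lambda<1$, and choose $D$ such that $\lambda^{D+1}(s+\gamma_j)<\gamma_j$ for all $j$. Then, for every $\mathbf f\in\mathcal F$, $K\ge1$ and $t\in(0,1)$,*
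$$
\sup_{\mathbf x}\Big|\frac{\widehat m(\mathbf x)}{m(\mathbf x)}-1\Big|\xrightarrow{\ \mathbb P\ }0.\tag{10}
$$
*The supremum is over all $\mathbf x$ with $1\le x_j\le U_j(Kn)$ for every $j$ and $x_j\ge U_j(n^t)$ for at least one $j$.*

*(ii) Let $\lambda\ge1$, and take $j\ne k$ with $a_{jk}(s+\gamma_k)\ge s+\gamma_j$. Then $f_j$ is masked in $\mathcal F$ at every sequence $x_n\ge U_j(n)$. In particular, no estimator satisfies (10) for all $\mathbf f\in\mathcal F$. If the inequality for $j,k$ is strict, there is $t<1$ such that $f_j$ is masked at every sequence $x_n\ge U_j(n^t)$.*

Part (i) is a sample version, for several predictors, of the first-order guarantee for `progression`. Applied with $p=1$, it shows that each component can be extrapolated when the others are known. For $s\ge1$, all functions used in the proof of part (ii) are increasing, so assuming monotonicity would not change the threshold.

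The threshold has a simple interpretation. At the largest observation of $X_j$, the term $f_j$ has size about $n^{\gamma_j}$ and the term $f_k$ has size about $n^{a_{jk}\gamma_k}$. Nearby observations of $\log X_k$ are about $n^{-(1-a_{jk})}$ apart. Interpolating $f_k$ therefore leaves an error of about $n^{a_{jk}\gamma_k-s(1-a_{jk})}$, which is smaller than $n^{\gamma_j}$ precisely under (2). The neighbors are themselves contaminated by the other components, but each sweep of (7) multiplies the exponent of this contamination by at most $\lambda$.

### 3.3. Exact limits for two predictors

Inside the range of the data there are many observations at each level of $X_1$, and a single favorable one suffices. It may have an unusually small value of $X_2$, or an unusually close neighbor in that coordinate. The best combination of these two effects leads to the exponent $\theta(\gamma)$ defined by
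$$
\frac1{\theta(\gamma)}=\min_{0\le u\le1}\max\Big\{1+I(u),\ \frac{1+I(u)+(s+\gamma_2)u-\gamma}{s+1}\Big\},\qquad\gamma>0.\tag{11}
$$
We have $0<\theta(\gamma)\le1$, with $\theta(\gamma)=1$ if and only if $a_{12}(s+\gamma_2)\le s+\gamma$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $s\ge1$.*

*(i) If $0<t<\theta(\gamma_1)$ and $x_n=U_1(n^t)$, there is an estimator such that $\widehat f_n/f_1(x_n)\to1$ in probability for every $\mathbf f\in\mathcal F$.*

*(ii) If $t>\theta(\gamma_1)$, then $f_1$ is masked in $\mathcal F$ at every sequence $x_n\ge U_1(n^t)$.*

With negative second-order parameters, the population guarantee of Buriticá and Engelke (2024, Theorem 1) extends to infinity. To study this regime with a finite sample, let $\mathcal H_s(\gamma_1,\rho)$ be the set of functions $\phi$ for which there are $A>0$ and $\gamma\ge\gamma_1$ with
$$
\phi\in\mathcal F_s(\gamma),\qquad \phi(z)=Ae^{\gamma z}\{1+O(e^{\rho z})\}.\tag{12}
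$$
This is a Hall-type condition on the first component. Put $\mathcal H=\mathcal H_s(\gamma_1,\rho)\times\mathcal F_s(\gamma_2)$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let $s\ge1$ and $-\min(\gamma_1,s+1)<\rho<0$, and define*
$$
\kappa^*=|\rho|\,\theta(\gamma_1+\rho).
$$

*(i) If $0<\kappa<\kappa^*$, there is an estimator such that, for every $\mathbf f\in\mathcal H$,*
$$
\sup_{U_1(n)\le x\le\exp(n^\kappa)}\Big|\frac{\widehat f_1(x)}{f_1(x)}-1\Big|\xrightarrow{\ \mathbb P\ }0 .
$$

*(ii) If $\kappa>\kappa^*$, then $f_1$ is masked in $\mathcal H$ at every sequence $x_n\ge\exp(n^\kappa)$.*

For independent predictors, $\kappa^*=|\rho|$. Dependence reduces this exponent exactly when $a_{12}(s+\gamma_2)>s+\gamma_1+\rho$, which can happen even if (2) holds.

Unlike (8), the estimators in Theorems 2 and 3 are tuned using the distribution of the predictors and the parameters of the class. Their purpose is to show that the lower bounds are sharp. We do not treat the boundary values $t=\theta(\gamma_1)$ and $\kappa=\kappa^*$ in general, nor the exact exponents for $p\ge3$.

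## 4. Models

For the Gaussian copula of Example 1, condition (2) becomes
$$
r_{jk}^2<\frac{s+\min(\gamma_j,\gamma_k)}{s+\max(\gamma_j,\gamma_k)}\qquad\text{for all }j\ne k.
$$
One simulation in Buriticá and Engelke (2024) adds a square root and a cube of independent predictors with tail index four. These growth rates correspond to $\gamma_1=1/8$ and $\gamma_2=3/4$. Under a Gaussian copula, the critical correlation for these shape parameters is as follows.

| Smoothness $s$ | Critical correlation |
|---|---|
| 0 | $\sqrt{1/6}\approx0.41$ |
| 1 | $\sqrt{9/14}\approx0.80$ |
| 2 | $\sqrt{17/22}\approx0.88$ |

For the Student distribution of Example 2, we have $\lambda\ge1$ for all $s$, $\gamma_1$ and $\gamma_2$. No finite order of smoothness then permits extrapolation throughout $\mathcal F$. Both terms in (11) are linear in $u$, and minimizing their maximum gives
$$
\frac1{\theta(\gamma)}=1+\frac{(\gamma_2-\gamma)_+}{s+\max\{1,\nu(s+\gamma_2)\}} .
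$$
With $\nu=4$, $s=1$ and the shape parameters above, $\theta(\gamma_1)=64/69$. About $n^{5/69}$ training observations then lie beyond the level at which the lighter component becomes masked.

## A. Preliminaries on regular variation and nearest neighbors

Throughout, $L=\log n$, and "with high probability" means with probability tending to one. The constants $c,C>0$ may change from line to line.

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem (Bingham et al., 1987, Chapter 1). They give $\mathbb P(Z_j>z)\sim q_j(z)$, and $q_j(z')\le Cq_j(z)$ for $z,z'\ge0$ with $|z-z'|\le1$. They also give, uniformly in $0\le z\le3L$,
$$
q_j(z)=n^{o(1)}e^{-z},\qquad \phi_j(z)=n^{o(1)}e^{\gamma_jz},\qquad|\phi_j^{(s)}(z)|\le n^{o(1)}e^{\gamma_jz}.\tag{13}
$$

For $s\ge1$ distinct nodes $\zeta_1,\dots,\zeta_s$, the Lagrange weights at $z$ and the interpolation error satisfy
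$$
w_l=\prod_{l'\ne l}\frac{z-\zeta_{l'}}{\zeta_l-\zeta_{l'}},\qquad
\Big|\phi(z)-\sum_lw_l\phi(\zeta_l)\Big|\le\sup|\phi^{(s)}|\prod_l|z-\zeta_l|.\tag{14}
$$
The supremum is over the convex hull of $z$ and the nodes. The weights are invariant under rescaling, so we may analyze (7) on the scale of $Z_j$.

For non-negative random quantities indexed by $n$ and $z\in[0,2L]$, write $A\prec B$ if for every $\delta>0$ there is $c>0$ such that $\sup_z\mathbb P(A>n^\delta B)\le n^{-c}$ for large $n$. This relation is transitive and is preserved by finite sums and products.

**Lemma 1.** *Let $z\in[0,2L]$ and $h=\min(1,e^z/n)$. For fixed $r$, let $\zeta_1,\dots,\zeta_r$ be the nearest neighbors of $\zeta_0=z$ in an independent sample from $q_j$ whose size is of order $n$. Then, for distinct $l,l'\in\{0,\dots,r\}$,*
$$
h\prec|\zeta_l-\zeta_{l'}|\prec h .
$$
*Moreover, $e^{\zeta_l}\prec\min(e^z,n)$ for $l\ge1$.*

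*Proof.* Fix $\delta\in(0,1/2)$.

Suppose first that $z\le(1-\delta)L$. Let $J$ be the set of points of $[0,\infty)$ within distance $n^\delta h\le1$ of $z$. On $J$ we have $nq_j=n^{o(1)}/h$. The number of sample points in $J$ is binomial with mean $n^{\delta+o(1)}$, so it is at least $r$ except with probability at most $n^{-\delta+o(1)}$. Among these points and $z$, the expected number of pairs closer than $n^{-2\delta}h$ is at most $n^{-\delta+o(1)}$. Outside these exceptional events, all distances lie in $[n^{-2\delta}h,2n^\delta h]$ and $\zeta_l\le z+1$.

Suppose now that $z>(1-\delta)L$, so that $n^{-\delta}\le h\le1$. Let $J=[(1-\delta)L-1,(1+\delta)L]$. Except with probability at most $n^{-\delta+o(1)}$, the leftmost unit interval of $J$ contains $r$ sample points and no sample point lies to the right of $J$. All neighbors then belong to $J$. Since $nq_j\le n^{\delta+o(1)}$ on $J$, the expected number of pairs closer than $n^{-3\delta}$, among $z$ and the sample points in $J$, is at most $n^{-\delta+o(1)}$. Outside these events, all distances lie in $[n^{-3\delta},2L]$ and $e^{\zeta_l}\le n^{2\delta}\min(e^z,n)$.

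As $\delta$ is arbitrary, the lemma follows. ∎

## B. Proof of Theorem 1(i)

Let $e_j^{(d)}(z)=\widehat f_j^{(d)}(e^{\xi_jz})-\phi_j(z)$.

**Lemma 2.** *For $0\le d\le D$ and $z\in[0,2L]$,*
$$
|e_j^{(d)}(z)|\prec n^{-s}e^{(s+\gamma_j)z}+e^{\lambda^d(s+\gamma_j)z}.
$$

*Proof.* For $d=0$ this follows from (13), with the convention $\lambda^0=1$. For $d\ge1$, write $w_i$ for the weights in (7). Then
$$
e_j^{(d)}(z)=\Big\{\sum_iw_i\phi_j(Z_{ij})-\phi_j(z)\Big\}+\sum_iw_i\Big\{\varepsilon_i-\sum_{k\ne j}e_k^{(d-1)}(Z_{ik})\Big\}.
$$
By Lemma 1, (13) and (14), we have $|w_i|\prec1$, and the absolute value of the first bracket is $\prec e^{\gamma_jz}h^s\le n^{-s}e^{(s+\gamma_j)z}$. For $s=0$, the same bound follows by bounding the two terms of that bracket separately.

The neighbors are selected using only the $j$th coordinates in $J_d$. For each neighbor $i$, Markov's inequality therefore gives $|\varepsilon_i|\prec1$, and Assumption 2 gives $e^{Z_{ik}}\prec e^{a_{jk}Z_{ij}}$. By (9),
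$$
e^{(s+\gamma_k)Z_{ik}}\prec e^{\lambda(s+\gamma_j)Z_{ij}}.
$$
The function $e_k^{(d-1)}$ is independent of the fold $J_d$. Moreover, all $Z_{ik}$ are at most $2L$ except with probability $n^{-1+o(1)}$. We can thus apply the induction hypothesis conditionally on $Z_{ik}$, which yields
$$
\Big|\varepsilon_i-\sum_{k\ne j}e_k^{(d-1)}(Z_{ik})\Big|\prec n^{-s}e^{\lambda(s+\gamma_j)Z_{ij}}+e^{\lambda^d(s+\gamma_j)Z_{ij}}.\tag{15}
$$
Since $e^{Z_{ij}}\prec e^z$ and $\lambda<1$, this completes the induction. ∎

The derivation of (15) also applies, with $d=D+1$, to the nearest neighbor $i$ in the last fold of any $z\in[0,2L]$. Because $e^{Z_{ij}}\prec n$, it gives
$$
|R_{ij}-\phi_j(Z_{ij})|\prec e^{\gamma_j'Z_{ij}},\qquad\gamma_j'=\max\{\lambda\gamma_j,\lambda^{D+1}(s+\gamma_j)\}<\gamma_j.\tag{16}
$$
The indices $i(x)$ with $x\le U_j(Kn)$ are the nearest neighbors of $O(L)$ deterministic points. With high probability, $i^*$ is the nearest neighbor of $2L$. By a union bound, (16) holds for all these indices simultaneously with high probability, with any factor $n^\delta$. Since $Z_{i^*j}/L\to1$ in probability, it follows that $\widehat\alpha_j\to\alpha_j$ in probability.

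Next, let $b=\xi_j^{-1}\log U_j(Kn)$. Potter's bounds and $q_j(b)\sim1/(Kn)$ give $nq_j(z)\ge ce^{(b-z)/2}$ on $[0,b]$. Consider the intervals $[b-r-1,b-r]\subset[0,b]$ with integer $r\ge r_0$. The probability that one of them contains no point of the last fold is at most $\sum_{r\ge r_0}\exp(-ce^{r/2})$. This tends to zero as $r_0\to\infty$, so
$$
\sup_{1\le x\le U_j(Kn)}|\log(x/X_{i(x)j})|=O_{\mathbb P}(1).
$$

Fix $\eta>0$ and write $z=\xi_j^{-1}\log x$. The last display, (16) and the uniform convergence theorem imply that $\widehat f_j(x)/f_j(x)\to1$ in probability, uniformly over $\eta L\le z\le b$. Uniformly over $z\le\eta L$, both $\widehat f_j(x)$ and $f_j(x)$ are $O_{\mathbb P}(n^{2\gamma_j\eta})$.

On the set in (10), we have $m(\mathbf x)\ge n^{t\min_j\gamma_j-o(1)}$, and all components are positive. Taking $\eta$ small and summing over $j$ proves (10). ∎

## C. The masking lemma

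All lower bounds rest on the next lemma. It hides a change in $\phi_j$ inside a random function $\phi_k$ whose distribution depends neither on $n$ nor on the observed predictors.

Let $B_1,B_2,\dots$ be independent and uniform on $[0,1]$, and let
$$
\log\phi_j(z)=\gamma_jz+\sum_{r\ge1}B_rG_r(z).
$$
Here the $G_r\ge0$ are deterministic and the sum is locally finite. Given indices $r_n$, let $\phi_j^0$ be the function obtained by replacing $B_{r_n}$ with zero.

**Lemma 3.** *Let $k\ne j$ and $c>0$. Let $\Delta_n$ be deterministic functions with values in $\{0\}\cup[n^c,\infty)$ such that $|\phi_j-\phi_j^0|\le\Delta_n$ on $[0,2L]$, for large $n$ and all values of $(B_r)$. Suppose that $G_{r_n}(z_n)\to\infty$ and that*
$$
T_n=n^s\sum_{i=1}^n\Delta_n(Z_{ij})e^{-(s+\gamma_k)Z_{ik}}=o_{\mathbb P}(n^\delta)\qquad\text{for every }\delta>0.\tag{17}
$$
*Then there is a random $\phi_k\in\mathcal F_s(\gamma_k)$, independent of $\phi_j$ and increasing if $s\ge1$, such that (6) holds at $x_n=e^{\xi_jz_n}$. The remaining components can be fixed arbitrarily.*

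*Proof.* **Step 1: a Gaussian perturbation.** Let $V$ be a centered stationary Gaussian process on $\mathbb R$, independent of everything else, with spectral density
$$
S(y)=(1+y^2)^{-s-1/2}\log^{-6}(e+|y|).
$$
We use three standard facts.

- Since $\int y^{2s}\log^4(e+|y|)S(y)\,\mathrm dy<\infty$, the process has a version with $C^s$ paths (Cramér and Leadbetter, 1967, Chapter 9). By Fernique's theorem, $\mathbb E\sup_{[0,1]}|V^{(l)}|<\infty$ for $l\le s$.
- The squared Cameron–Martin norm $\|\psi\|_V^2$ is a constant multiple of $\int|\widehat\psi|^2/S$, where $\widehat\psi$ is the Fourier transform (see van der Vaart and van Zanten, 2009, Lemma 4.1).
- The laws of $V$ and $V+\psi$ have Kullback–Leibler divergence $\|\psi\|_V^2/2$. By Pinsker's inequality, their total variation distance is at most $\|\psi\|_V/2$.

For $h\le1$ we have $1/S(y/h)\le Ch^{-2s-1}\log^6(e/h)(1+y^2)^{s+1}$. Hence, for smooth $\psi$ supported in $[-1,1]$,
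$$
\big\|\psi\{(\cdot-z)/h\}\big\|_V\le Ch^{-s}\log^3(e/h)\max_{l\le s+1}\|\psi^{(l)}\|_\infty.\tag{18}
$$

Put $W(z)=c_0(1+z)^{-2}V(z)$ for $z\ge0$. By stationarity, $\sum_{r\ge0}\mathbb E\sup_{[r,r+1]}|W^{(l)}|\le Cc_0$ for $l\le s$. Thus $W^{(l)}(z)\to0$ almost surely. For small $c_0>0$, the event
$$
E=\Big\{\max_{l\le s}\|W^{(l)}\|_\infty\le\min(1,\gamma_k)/3\Big\}
$$
has probability at least $1/2$. Define
$$
\phi_k(z)=e^{\gamma_kz+\ell(z)}\{1+W(z)\}.\tag{19}
$$
The deterministic function $\ell$ is chosen in Step 3. It will be smooth and non-decreasing, with all derivatives tending to zero. On $E$, the function $\phi_k$ then belongs to $\mathcal F_s(\gamma_k)$ and is increasing if $s\ge1$.

**Step 2: changing one observation at a time.** Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Let $h_i=\min[1,1/\{nq_k(Z_{ik})\}]$, and let $\mathcal N_i$ be the set of $l\ne i$ with $|Z_{lk}-Z_{ik}|<h_i$. Define
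$$
\psi_i(z)=\chi\Big(\frac{z-Z_{ik}}{h_i}\Big)\prod_{l\in\mathcal N_i}\frac{z-Z_{lk}}{Z_{ik}-Z_{lk}},\qquad
M_i=\prod_{l\in\mathcal N_i}\frac{3h_i}{|Z_{ik}-Z_{lk}|}\ge1 .
$$
Then $\psi_i(Z_{lk})=\mathbb 1\{l=i\}$. In the variable $y=(z-Z_{ik})/h_i$, the polynomial factor is bounded by $M_i$ on the complex disc $|y|\le2$. Cauchy's estimates and (18) give
$$
\|\psi_i\|_V\le CM_ih_i^{-s}\log^3(e/h_i).
$$
For $v\in(0,1)$, independence of the observations gives
$$
\mathbb E(M_i^v\mid\mathbf Z_i)\le\Big\{1+Ch_iq_k(Z_{ik})\int_{-1}^1(3/|y|)^v\,\mathrm dy\Big\}^{n-1}\le C_v.\tag{20}
$$

Let $\tau_i$ be the $i$th term of $T_n$, including the factor $n^s$. Fix $\delta>0$, and put $c_i=n^{-\delta}\tau_i$ and $v=1/(1+\delta/2)$. By Hölder's inequality and (17),
$$
\sum_ic_i^v\le n^{1-v}\Big(\sum_ic_i\Big)^v=(n^{-\delta/2}T_n)^v\xrightarrow{\ \mathbb P\ }0 .
$$
The $c_i$ are independent and identically distributed. Therefore $\{\mathbb E\exp(-c_1^v)\}^n\to1$, which implies $n\mathbb E\min(1,c_1^v)\to0$. Now $\min(1,c_iM_i)\le\min(1,c_i^v)M_i^v$, and $c_i$ is a function of $\mathbf Z_i$. By (20),
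$$
\mathbb E\min\Big(1,\sum_ic_iM_i\Big)\le C_v\,n\,\mathbb E\min(1,c_1^v)\to0 .
$$
Thus $\sum_i\tau_iM_i=o_{\mathbb P}(n^\delta)$ for every $\delta>0$.

For each $\delta\in(0,1)$, with high probability, all $i$ satisfy $Z_{ik}\le(1+\delta)L$, and hence $1/h_i\le n^{1+\delta}e^{-Z_{ik}}$. Combining these bounds, we obtain
$$
N_n:=\sum_i\Delta_n(Z_{ij})(1+Z_{ik})^2e^{-\gamma_kZ_{ik}}\|\psi_i\|_V=o_{\mathbb P}(n^\delta)\qquad\text{for every }\delta>0 .
$$

**Step 3: the choice of $\ell$.** By a diagonal argument, $N_n=o_{\mathbb P}(n^{\delta_n})$ for some deterministic sequence $\delta_n\downarrow0$. With high probability $T_n\le n^{c/2}$. In that case, every $i$ with $\Delta_n(Z_{ij})>0$ satisfies $Z_{ik}\ge c'L$, where $c'=c/\{2(s+\gamma_k)\}$.

Take a bounded non-increasing function $\omega$ on $\mathbb R$ that tends to zero at $+\infty$ and satisfies $\omega(c'\log n)\ge\delta_n/c'$. Let $\ell(0)=0$, and let $\ell'$ be the convolution of $\omega$ with a smooth probability density supported in $[0,1]$. All derivatives of $\ell$ tend to zero. Since $\ell'\ge\omega$, we have $\ell(z)\ge\delta_nL$ for $z\ge c'L$.

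**Step 4: indistinguishability.** Define
$$
\Psi=c_0^{-1}\sum_i\{\phi_j(Z_{ij})-\phi_j^0(Z_{ij})\}(1+Z_{ik})^2e^{-\gamma_kZ_{ik}-\ell(Z_{ik})}\,\psi_i .
$$
By (19), the responses generated by $(\phi_j,V)$ are identical to those generated by $(\phi_j^0,V+\Psi)$. With high probability $\|\Psi\|_V\le c_0^{-1}n^{-\delta_n}N_n$, so $\|\Psi\|_V\to0$ in probability.

Conditionally on $(B_r)$, the predictors and the noise, the function $\Psi$ is deterministic and the law of $V$ is unchanged. Consider the joint law of $(B_r)$ and the data. If the data are generated from $(\phi_j^0,V)$ instead of $(\phi_j,V)$, this law therefore changes by at most $\mathbb E\min(1,\|\Psi\|_V)=o(1)$ in total variation.

In the modified experiment, $B_{r_n}$ is independent of the data and the other $B_r$ jointly. It enters the target $\log\phi_j(z_n)$ with coefficient $G_{r_n}(z_n)$. Hence, in the original experiment, every estimator satisfies
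$$
\mathbb P\{K^{-1}\le\widehat f_n/\phi_j(z_n)\le K\}\le\frac{2\log K}{G_{r_n}(z_n)}+o(1)\to0 .
$$
Conditioning on $E$ at most doubles this probability, and yields the required distribution $\Pi$. ∎

## D. Proof of Theorem 1(ii)

Let $H$ be smooth and non-decreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Take
$$
G_r(z)=\sqrt r\,H\{(z-r^2)/r\}.\tag{21}
$$
The derivatives of different $G_r$ have disjoint supports. Uniformly in $(B_r)$, the sum $\sum_rB_rG_r(z)$ is $O(z^{3/4})$ and all its derivatives tend to zero. Hence $\phi_j$ is increasing and belongs to $\mathcal F_s(\gamma_j)$.

If $r_n^2\sim t'L$ for some $t'>0$, we can use in Lemma 3 the function
$$
\Delta_n(z)=\exp(\gamma_jz+CL^{3/4})\,\mathbb 1\{z\ge r_n^2\}.\tag{22}
$$
Moreover, $G_{r_n}(z_n)=\sqrt{r_n}\to\infty$ whenever $z_n\ge(r_n+1)^2$. It remains to verify (17).

Let $b=\xi_j^{-1}\log U_j(n)\sim L$ and $r_n=\lfloor\sqrt b\rfloor-1$. The expected number of observations with $Z_{ij}\ge r_n^2$ is $n^{o(1)}$. Fix $\delta\in(0,1)$. By Markov's inequality and Assumption 2, with high probability there are at most $n^\delta$ such observations, and all of them satisfy
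$$
Z_{ij}\le(1+\delta)L,\qquad Z_{ik}\ge(a_{jk}-2\delta)L .
$$
On this event,
$$
T_n\le n^{s+\gamma_j-a_{jk}(s+\gamma_k)+C\delta},\tag{23}
$$
where $C$ depends only on $s,\gamma_j,\gamma_k$. Since $\delta$ is arbitrary, (17) holds. Thus $f_j$ is masked at every sequence $x_n\ge U_j(n)$.

If $a_{jk}(s+\gamma_k)>s+\gamma_j$, fix $\delta$ so that the exponent in (23) is negative. Let $c$ be the corresponding constant in (4), put $t'=1-\min(\delta,c)/2$, and take $r_n^2\sim t'L$. The expected number of observations with $Z_{ij}\ge r_n^2$ is now $n^{1-t'+o(1)}$, which is both $o(n^\delta)$ and $o(n^c)$. The same event therefore has high probability, and (23) holds again. Lemma 3 gives the claim for any $t\in(t',1)$. ∎

## E. Proofs of Section 3.3

### E.1. Upper bounds

**Lemma 4.** *Let $\gamma>0$, $0<t<\theta(\gamma)$ and $z_n\sim tL$. There are a constant $\eta\in(0,\gamma t)$, and indices $i,i_1,\dots,i_s$ and weights $w_1,\dots,w_s$ depending only on the predictors, with the following properties. For every $\phi_2\in\mathcal F_s(\gamma_2)$, with high probability,*
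$$
Z_{i1}\in[z_n,z_n+1],\qquad\max_lZ_{i_l1}\le(t-\eta)L,\qquad\Big|\phi_2(Z_{i2})-\sum_lw_l\phi_2(Z_{i_l2})\Big|\le n^{\gamma t-\eta}.
$$
*Moreover, $\sum_l|w_l|=o_{\mathbb P}(n^\delta)$ for every $\delta>0$.*

*Proof.* By (11) and continuity of $I$, there are $u\in(0,1)$ and $\beta'>0$ such that
$$
\beta'<\beta:=1-t\{1+I(u)\},\qquad(s+\gamma_2)tu-s-\beta'<\gamma t.\tag{24}
$$
Split the sample into three folds of size $\lfloor n/3\rfloor$. Let $P_i=F_{Z_2}(Z_{i2})$, which is uniform on $[0,1]$, and put $d_n=n^{-1-\beta'}$.

Call an observation in the first fold a *candidate* if $Z_{i1}\in[z_n,z_n+1]$ and $Z_{i2}\le uZ_{i1}$. By (5) and (13), the number of candidates is binomial with mean $\mu_n=n^{\beta+o(1)}$. Given its own predictors, a candidate has another first-fold value $P_l$ within distance $2d_n$ with probability at most $4nd_n\to0$. Hence, with high probability, at least $\mu_n/2$ candidates have values $P_i$ that are more than $2d_n$ apart.

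The $d_n$-neighborhoods of these values cover a subset of $[0,1]$ of measure at least $\mu_nd_n/2$, and $n\mu_nd_n\to\infty$. With high probability there are therefore a candidate $i$ and an observation $i_1$ in the second fold with $|P_i-P_{i_1}|\le d_n$. Select the lexicographically first such pair.

Put $z=Z_{i2}\le\{tu+o(1)\}L$ and $h=e^z/n$. Within distance one of $z$ we have $q_2=n^{o(1)}e^{-z}$, and $n^{o(1)}d_ne^z\to0$. It follows that
$$
|Z_{i_12}-z|\le n^{-\beta'+o(1)}h.
$$
Let $i_2,\dots,i_s$ be the nearest neighbors of $z$ in the second coordinate of the third fold. Apply Lemma 1 conditionally on the first two folds. For each $\delta>0$, with high probability, the distances of these neighbors from $z$ and from each other lie in $[n^{-\delta}h,n^\delta h]$. By the last display, the same holds for their distances from $Z_{i_12}$.

Let $w_l$ be the Lagrange weights at $z$ for the nodes $Z_{i_l2}$. By (14), they are $o_{\mathbb P}(n^\delta)$ for every $\delta>0$. For every $\delta>0$, the interpolation error is with high probability at most
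$$
n^{\delta-\beta'}h^se^{\gamma_2z}\le n^{(s+\gamma_2)tu-s-\beta'+2\delta}.
$$
By (24), this is at most $n^{\gamma t-\eta}$ for small $\delta$ and $\eta$.

Finally, the selection did not use the first coordinates in the second and third folds. Assumption 2 therefore gives $Z_{i_l1}\le(a_{21}tu+\delta)L$ with high probability. Since $a_{21}u<1$, this is at most $(t-\eta)L$ for small $\delta$ and $\eta$. ∎

The selection in Lemma 4 is independent of the noise, so
$$
R:=Y_i-\sum_lw_lY_{i_l}=\phi_1(Z_{i1})-\sum_lw_l\phi_1(Z_{i_l1})+O_{\mathbb P}(n^{\gamma t-\eta}).\tag{25}
$$
The estimators below are defined with high probability; set them equal to one otherwise.

*Proof of Theorem 2(i).* Apply Lemma 4 with $\gamma=\gamma_1$ and $z_n=\xi_1^{-1}\log x_n$. By (13), $\phi_1(Z_{i1})=n^{\gamma_1t+o(1)}$, while the other terms in (25) are smaller by a power of $n$. Thus $R/\phi_1(Z_{i1})\to1$ in probability. By the uniform convergence theorem, $\widehat f_n=Re^{\gamma_1(z_n-Z_{i1})}$ has the required property. ∎

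*Proof of Theorem 3(i).* Choose $\kappa/|\rho|<t<\tilde t<\theta(\gamma_1+\rho)$. Apply Lemma 4 with $\gamma_1+\rho$ in place of $\gamma$ and with $z_n=tL$. For $g\ge\gamma_1/2$, put
$$
\Gamma(g)=gZ_{i1}+\log\Big\{1-\sum_lw_le^{g(Z_{i_l1}-Z_{i1})}\Big\}.
$$
The sum and its derivative in $g$ tend to zero in probability, uniformly in $g\ge\gamma_1/2$. Hence $\Gamma$ is well defined with high probability, and $\Gamma'(g)=tL+O_{\mathbb P}(1)$ uniformly.

Let $A$ and $\gamma\ge\gamma_1$ be the true parameters in (12). Since $\gamma+\rho\ge\gamma_1+\rho>0$, replacing $\phi_1(z)$ by $Ae^{\gamma z}$ in (25) leaves a total error of $O_{\mathbb P}(n^{(\gamma+\rho)t})$. Therefore
$$
\log R=\log A+\Gamma(\gamma)+O_{\mathbb P}(n^{\rho t}).
$$
The same construction at level $\tilde t$ gives $\tilde R$ and $\tilde\Gamma$, which satisfy this relation with a smaller error.

With high probability, $\tilde\Gamma-\Gamma$ has derivative at least one on $[\gamma_1/2,\infty)$. The equation
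$$
\tilde\Gamma(\widehat\gamma)-\Gamma(\widehat\gamma)=\log(\tilde R/R)
$$
thus has a unique solution with high probability, and $\widehat\gamma-\gamma=O_{\mathbb P}(n^{\rho t})$. Set $\log\widehat A=\log R-\Gamma(\widehat\gamma)$, so that $\log(\widehat A/A)=O_{\mathbb P}(Ln^{\rho t})$. Uniformly in $z\ge0$,
$$
\log\frac{\widehat Ae^{\widehat\gamma z}}{\phi_1(z)}=O_{\mathbb P}\{(L+z)n^{\rho t}\}+O(e^{\rho z}).
$$
Because $\kappa+\rho t<0$, this vanishes uniformly over $\xi_1^{-1}\log U_1(n)\le z\le n^\kappa/\xi_1$. ∎

### E.2. Lower bounds

**Lemma 5.** *Let $-\min(\gamma_1,s+1)<\rho\le0$ and $t>\theta(\gamma_1+\rho)$. There is $\eta>0$ such that*
$$
n^{s+\rho t}\sum_{i=1}^n\mathbb 1\{Z_{i1}\ge tL\}\,e^{\gamma_1Z_{i1}-(s+\gamma_2)Z_{i2}}=o_{\mathbb P}(n^{-\eta}).\tag{26}
$$

*Proof.* If $t>1$, the sum is empty with high probability. Suppose that $t\le1$. On $[t,2]\times[0,1]$, define
$$
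E_1(v,u)=1-v\{1+I(u)\},\qquad E_2(v,u)=s+\rho t+\gamma_1v-(s+\gamma_2)uv .
$$
By (11), each $u\in[0,1]$ satisfies at least one of
$$
t\{1+I(u)\}>1,\qquad t\{1+I(u)+(s+\gamma_2)u-\gamma_1\}>s+1+\rho t .
$$
Both right-hand sides are positive, so each inequality persists when the leading factor $t$ is replaced by $v\ge t$. Thus $\min(E_1,E_1+E_2)<0$ everywhere. By compactness, this minimum is at most $-4\eta$ for some $\eta>0$.

With high probability, no $Z_{i1}$ exceeds $2L$. Cover $[t,2]\times[0,1]$ by finitely many small rectangles, and classify the observations with $Z_{i1}\ge tL$ according to
$$
\big(Z_{i1}/L,\ \min(1,Z_{i2}/Z_{i1})\big).
$$
Consider a rectangle with lower left corner $(v,u)$. If the rectangles are small enough, the expected number of observations in it is at most $n^{E_1(v,u)+\eta}$. This follows from (5), (13) and continuity of $I$; for rectangles that touch $u=1$, we use $I(1)=0$. Each observation in the rectangle contributes at most $n^{E_2(v,u)+\eta}$ to the left-hand side of (26).

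If $E_1(v,u)\le-4\eta$, the rectangle is empty with high probability. Otherwise its expected contribution is at most $n^{-2\eta}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2(ii).* Choose $t'\in(\theta(\gamma_1),t)$. Use (21) and (22) with $j=1$, $k=2$ and $r_n=\lceil\sqrt{t'L}\rceil$. Lemma 5, with $\rho=0$ and level $t'$, gives (17). For large $n$ we have $\xi_1^{-1}\log x_n\ge(r_n+1)^2$, so Lemma 3 applies. ∎

*Proof of Theorem 3(ii).* Choose $t\in(\theta(\gamma_1+\rho),\kappa/|\rho|)$, and let $\eta$ be as in Lemma 5. With $H$ as in Appendix D, take
$$
G_r(z)=c_1e^{\rho r}\int_{-\infty}^{z-r}H(y)\,\mathrm dy,
$$
where $c_1>0$ is so small that $c_1\sum_{r\ge1}e^{\rho r}\le\eta/3$.

For $r\le z-1$, the integral equals $z-r-g_0$, where $g_0=1-\int_0^1H$. For $r>z-1$, it differs from this expression by at most $1+|z-r|$. Summing over $r$ gives
$$
\log\phi_1(z)=\log A+\gamma z+O(e^{\rho z}),
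$$
with
$$
\gamma=\gamma_1+c_1\sum_rB_re^{\rho r},\qquad\log A=-c_1\sum_rB_re^{\rho r}(r+g_0).
$$
The first derivative of $\log\phi_1$ tends to $\gamma$, and the higher derivatives tend to zero. Hence $\phi_1\in\mathcal H_s(\gamma_1,\rho)$.

Let $r_n=\lceil tL\rceil$. We have $\phi_1(z)\le e^{(\gamma_1+\eta/3)z}$ and $G_{r_n}(z)\le c_1n^{\rho t}z\,\mathbb 1\{z\ge tL\}$. For large $n$ and $z\le2L$, it follows that
$$
0\le\phi_1(z)-\phi_1^0(z)\le\phi_1(z)G_{r_n}(z)\le n^{\rho t+\eta}e^{\gamma_1z}\,\mathbb 1\{z\ge tL\}=:\Delta_n(z).
$$
The non-zero values of $\Delta_n$ are at least $n^{(\gamma_1+\rho)t}$, and Lemma 5 gives $T_n=o_{\mathbb P}(1)$. Finally, if $z_n\ge n^\kappa/\xi_1$, then $G_{r_n}(z_n)\ge cn^{\kappa+\rho t}\to\infty$. Lemma 3 shows that $f_1$ is masked in $\mathcal H$ at $x_n=e^{\xi_1z_n}$. ∎
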